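\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\minsp}{\operatorname{minsp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A second order \L ojasiewicz inequality]{A second order \L ojasiewicz inequality and the convergence of Newton-type methods for all real analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Backtracking New Q-Newton's method performs Armijo's line search in the direction $-|A|^{-1}\nabla f$, where $A=\nabla^2f+\delta\|\nabla f\|^{\tau}\Id$. We show that its bounded sequences converge for every real analytic cost function if and only if $\tau\le 1$. Nothing is assumed about the critical set, the \L ojasiewicz exponent or the condition number of $A$. The proof rests on a strengthening of \L ojasiewicz's gradient inequality which involves the Hessian, and it applies to a large class of regularised Newton's methods.

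At the threshold $\tau=1$, if the line search tries both signs of each step, the function values converge at the rate $o(n^{-3})$ for every real analytic function, convex or not. The exponent $3$ is optimal for methods of this type. As an application of the same ideas, we show that bounded sequences of the Levenberg--Marquardt method with line search and damping $\|G\|^d$ converge for every real analytic system $G=0$ if and only if $d\le 2$.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about an iterative optimisation method is whether the points it constructs converge. The question is hardest when the critical points of the cost function are degenerate or not isolated, as happens for overparametrised models and for singular systems of equations. Such cost functions are often real analytic, and for gradient descent this is enough. By a theorem of Absil, Mahony and Andrews \cite{AMA}, based on \L ojasiewicz's inequality \cite{Loj}, a sequence constructed by Backtracking gradient descent for a real analytic function either tends to infinity or converges.

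That theorem needs the angle between the search direction and $-\nabla f$ to stay away from $\pi/2$. For a direction $-B^{-1}\nabla f$, one ensures this by bounding the condition number of $B$. But near a degenerate critical point, a matrix which follows the Hessian closely is in general badly conditioned. So the theorem says little about Newton-type methods at such points.

New Q-Newton's method was introduced by Truong, To, Nguyen, Nguyen, Nguyen and Helmy \cite{NQN}. It adds a multiple of $\|\nabla f\|^{\tau}\Id$ to the Hessian, with $\tau=1+\alpha>1$, and changes the sign of the negative eigenvalues. Truong \cite{BNQN} added a line search and allowed any $\tau>0$. One aim of these papers is a method with the speed of Newton's method and the convergence guarantees of Backtracking gradient descent. Convergence was proved for Morse functions, for $f=|g|^2$ with $g$ meromorphic in one variable, and under restrictions on the critical set or on the \L ojasiewicz exponent, see Subsection \ref{SubLitConv}. Here we settle the case of general real analytic functions.

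We first recall the algorithm. For a symmetric matrix $A$, let $|A|$ be obtained by replacing each eigenvalue with its absolute value, and let $\minsp(A)$ be the smallest eigenvalue of $|A|$.

\medskip
\noindent{\bf Algorithm 1: Backtracking New Q-Newton's method (BNQN).} Let $f:\R^m\to\R$. Fix distinct real numbers $\delta_0,\dots,\delta_m$, an exponent $\tau>0$, and $\bar\gamma\in(0,1]$. Put $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$. If $\nabla f(x_n)=0$, put $x_{n+1}=x_n$. Otherwise:
\begin{enumerate}
\item Let $A_n=\nabla^2f(x_n)+\delta_j\|\nabla f(x_n)\|^\tau\Id$, where $j$ is the first index for which $\minsp(A_n)\ge\kappa\|\nabla f(x_n)\|^\tau$. (It exists, since each eigenvalue of the Hessian excludes at most one index.)
\item Let $w_n=|A_n|^{-1}\nabla f(x_n)$.
\item Let $x_{n+1}=x_n-\gamma_nw_n$, where $\gamma_n$ is the first of the numbers $\gamma=3^{-i}\bar\gamma/\max\{1,\|w_n\|\}$, $i=0,1,2,\dots$, for which
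\begin{equation}\label{EqTest}
f(x_n-\gamma w_n)\le f(x_n)-\tfrac13|\gamma|\,\ip{\nabla f(x_n)}{w_n}.
\end{equation}
\end{enumerate}

We also consider a small variant, {\bf two-sided BNQN}. When $\gamma$ fails the test (\ref{EqTest}), this variant tries $-\gamma$ before passing to $\gamma/3$. Our main result is the following.

\begin{theorem}\label{ThmMain}
The following hold for BNQN and for two-sided BNQN, with any choice of $\delta_0,\dots,\delta_m$ and $\bar\gamma$.

1) Let $0<\tau\le1$, and let $f:\R^m\to\R$ be real analytic. For every initial point, either $\|x_n\|\to\infty$, or $\sum_n\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges to a critical point $x_\infty$ of $f$.

2) Let $\tau>1$. There is a polynomial on $\R^2$, with compact sublevels and exactly three critical points, such that $\{x_n\}$ has two distinct cluster points for all initial points in a non-empty open set.

3) Let $\tau=1$, let $f$ be real analytic, and suppose that $x_n\to x_\infty$. There is $\eta>0$ such that
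\[
f(x_n)-f(x_\infty)=\begin{cases}O(n^{-2-\eta})&\text{for BNQN,}\\ O(n^{-3-\eta})&\text{for two-sided BNQN.}\end{cases}
\]
If $\nabla^2f(x_\infty)$ is positive definite and $\bar\gamma=1$, the convergence is quadratic.

4) The exponent $3$ cannot be improved. Let $0<\tau\le1$, let $k\ge3$ be an integer, and let $f(x,y)=(y-x^2)^2+x^{2k}$. For every initial point in a non-empty open set, the iterates converge to the origin, and the value of $f$ at the $n$-th iterate is at least $c\,n^{-3k/(k-2)}$ for some $c>0$ and all $n\ge1$.
\end{theorem}

Parts 1) and 3) are deduced from the following property of analytic functions.

\begin{theorem}[Second order \L ojasiewicz inequality]\label{ThmLoj}
Let $f$ be real analytic near $x^*\in\R^m$. There are $\epsilon\in(0,1/2)$ and a ball $U$ centred at $x^*$ such that for every $x\in U$ there is $v\in\R^m$ with
\begin{gather*}
\ip{\nabla f(x)}{v}=f(x)-f(x^*),\qquad \|v\|\le|f(x)-f(x^*)|^{\epsilon},\\
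\|\nabla^2f(x)\,v\|\le\|\nabla f(x)\|.
\end{gather*}
\end{theorem}

The existence of a vector with the first two properties is exactly the classical inequality $\|\nabla f(x)\|\ge|f(x)-f(x^*)|^{1-\epsilon}$. The third property is the new one. The model case is a homogeneous polynomial of degree $p$, where Euler's identities give $\ip{\nabla f}{v}=f$ and $\nabla^2f\,v=\frac{p-1}{p}\nabla f$ for $v=x/p$.

As in \cite{NQN}, a critical point is called a generalised saddle point if the Hessian there has a negative eigenvalue. Our estimates survive the addition of a standard negative curvature step, and this gives the following consequence.

\begin{corollary}\label{CorMain}
Let $f:\R^m\to\R$ be real analytic. Run two-sided BNQN with $\tau=\bar\gamma=1$ and with the negative curvature step of Subsection \ref{SubRates}. For every initial point, either $\|x_n\|\to\infty$, or $\{x_n\}$ converges to a critical point $x_\infty$ which is not a generalised saddle point. In the latter case $f(x_n)-f(x_\infty)=O(n^{-3-\eta})$ for some $\eta>0$, and the convergence is quadratic if $\nabla^2f(x_\infty)$ is invertible.
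\end{corollary}

{\bf New contribution in this paper:} Theorem \ref{ThmLoj} takes the place of the angle condition. It shows that a regularisation of size $\|\nabla f\|$ forces convergence, for any step sizes satisfying Armijo's condition. This covers several other modifications of Newton's method, see Theorem \ref{ThmGeneral}. The same approach gives the sharp damping exponent for the Levenberg--Marquardt method, see Theorem \ref{ThmLM}.

{\bf The role of the exponent $\tau$:} A larger $\tau$ keeps the method closer to Newton's method near critical points. The value $\tau=1$ is the largest one for which bounded sequences always converge, and with the two-sided search it attains the best possible exponent $3$. For comparison, consider $f(x)=x^{2k}$ with $k\ge2$ and small $x_0>0$. Gradient descent with bounded learning rates makes steps of size $O(x^{2k-1})$, so $f(x_n)\ge cn^{-k/(k-1)}$. Cubic regularisation with a fixed parameter makes steps of size $O(x^{k-1/2})$, so $f(x_n)\ge cn^{-4k/(2k-3)}$. Thus an exponent valid for all analytic functions is at most $1$ for the first method and at most $2$ for the second.

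\begin{remark}
The rates above are asymptotic and count iterations. The number $\eta$ depends on $f$ and $x_\infty$, and the implied constants depend also on the initial point.
\end{remark}

Section 2 reviews related work. Section 3 contains the proofs and the application to systems of equations. Section 4 lists some questions that remain.

\section{Overview of the literature}

\subsection{Brief review of regularised Newton's methods}

For convex functions, adding a multiple of $\|\nabla f\|\Id$ to the Hessian was studied by Li, Fukushima, Qi and Yamashita \cite{LFQY} and by Polyak \cite{Polyak}. Ueda and Yamashita \cite{UY} treated nonconvex functions with a further shift which removes the negative eigenvalues. The absolute value of the Hessian was popularised by Dauphin et al.\ \cite{Dauphin}. It is combined with gradient regularisation in \cite{NQN,BNQN}, and recently by Simpson and Becker \cite{SB}.

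Global rates up to $O(n^{-3})$ are known for regularised or damped Newton's methods on classes of smooth convex functions \cite{DMN,HAT}. Those proofs use convexity, which is not available here.

\subsection{Brief review of convergence results for analytic functions}\label{SubLitConv}

The general theorems of \cite{AMA,ABS} assume an angle condition, or a pair of inequalities comparing the step with the gradient and with the decrease of $f$. For cubic regularisation, convergence under \L ojasiewicz-type inequalities is proved in \cite{ZWL}, using the exact solution of a cubic subproblem. Recent results for Newton's methods with line search build safeguards into the algorithm. Phat and Tran \cite{PT} use the gradient direction unless the smallest eigenvalue of the Hessian is above a fixed threshold. Zeng, Liu, Ouyang and Milzarek \cite{ZLOM} use a curvature test with a fallback to the gradient, governed by iteration dependent parameters.

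The closest results to ours are in \cite{NQN} and \cite{BNQN}. In \cite{NQN}, convergence for $f=|g|^2$, with $g$ meromorphic in one variable, is obtained by showing that the condition number of $A_n$ is locally bounded in this case. In \cite[Theorem 1.2]{BNQN}, convergence is obtained for a family of backtracking versions of the method, with $0<\tau\le1$, under \L ojasiewicz inequalities and one of two further hypotheses. Either $f$ has at most countably many critical points, or its \L ojasiewicz exponent is less than $1/(1+\tau)$ at every critical point. The exponent at a critical point of a non-constant analytic function is at least $1/2$, so the second hypothesis gives nothing when $\tau=1$. For any fixed $\tau>0$, the polynomial $(xy)^{2k}$ with $k$ large satisfies neither hypothesis.

On the negative side, Mascarenhas \cite{Mas} and Jarre and Toint \cite{JT} gave examples where Newton's method with line search, without regularisation, fails.

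For the Levenberg--Marquardt method, the damping $\|G\|^2$ is due to Yamashita and Fukushima \cite{YF}, who proved quadratic convergence under a local error bound. Ahookhosh, Arag\'on Artacho, Fleming and Vuong \cite{AAFV} obtained local results under H\"older metric subregularity and a \L ojasiewicz inequality, with restrictions on the exponent in the damping. Theorem \ref{ThmLM} needs no error bound, and its range of exponents does not depend on the system.

\section{Main results, proofs, and an application to systems of equations}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C>0$ which does not depend on the point or on the iteration under consideration. For symmetric matrices, inequalities are in the sense of quadratic forms.

\subsection{The second order \L ojasiewicz inequality}

We use the following standard facts about the o-minimal structure $\R_{\rm an}$ of globally subanalytic sets \cite{vdD,vdDM}. ``Definable'' refers to this structure.

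i) If a function is analytic near a closed ball, its restriction to the ball is definable. Sets and functions described by first order formulas in definable ones, for example by suprema and infima, are definable.

ii) (Definable choice.) For a definable family of non-empty sets $S_r$ there is a definable map $r\mapsto x(r)\in S_r$.

iii) (Puiseux expansion.) A bounded definable map $(0,r_0)\to\R^N$ is given, for small $r$, by a convergent power series in $r^{1/l}$ for some integer $l\ge1$. In particular, it can be differentiated term by term.

The device of following a curve through the worst points of the level sets is taken from Kurdyka's proof of the gradient inequality \cite{Kur}. The additional step is to differentiate $\nabla f$ along that curve.

\begin{proof}[Proof of Theorem \ref{ThmLoj}]
Let $F=f-f(x^*)$, and let $K$ be a closed ball centred at $x^*$ near which $f$ is analytic. Where $F=0$ we take $v=0$. The points where $F<0$ are handled by replacing $f$ with $-f$. So we consider the points where $F>0$, and we can assume that $F(K)$ contains an interval $(0,r_0)$.

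For $x\in K$ with $F(x)>0$, put
\[
\varphi(x)=\sup\Big\{\frac1{\|v\|}:\ \ip{\nabla f(x)}{v}=F(x),\ \|\nabla^2f(x)v\|\le\|\nabla f(x)\|\Big\},
\]
with $\sup\emptyset=0$. Then $\varphi(x)\le\|\nabla f(x)\|/F(x)$ is finite. For $0<r<r_0$, put
\[
\Phi(r)=\inf\{\varphi(x):\ x\in K,\ F(x)=r\}.
\]
By i) and ii), there is a definable curve $x(r)\in K$ with $F(x(r))=r$ and $\varphi(x(r))\le\Phi(r)+1$.

Let $v(r)=rx'(r)$ for small $r$. By iii), $\|v(r)\|=O(r^{e})$ for some $e>0$. Differentiating $F(x(r))=r$ gives
\[
\ip{\nabla f(x(r))}{v(r)}=r=F(x(r)).
\]
Hence $\|\nabla f(x(r))\|\gtrsim r^{1-e}$. So the Puiseux expansion of the gradient has the form $\nabla f(x(r))=\zeta r^q+o(r^q)$, with $\zeta\ne0$ and $0\le q\le 1-e<1$. Therefore
\[
\nabla^2f(x(r))\,v(r)=r\frac{d}{dr}\nabla f(x(r))=q\zeta r^q+o(r^q).
\]
As $q<1$, we get $\|\nabla^2f(x(r))v(r)\|\le\|\nabla f(x(r))\|$ for small $r$. Thus $v(r)$ is admissible in the definition of $\varphi(x(r))$, and $\Phi(r)\ge\|v(r)\|^{-1}-1$.

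Fix $0<\epsilon<\min\{e,1/2\}$. There is $r_1>0$ such that $\Phi(r)>r^{-\epsilon}$ for $0<r<r_1$. Hence every $x\in K$ with $0<F(x)<r_1$ has an admissible vector of norm less than $F(x)^\epsilon$. It remains to take $U\subset K$ so small that $|F|<\min\{r_1,1\}$ on $U$.
\end{proof}

From now on, $U$ and $\epsilon$ are as in Theorem \ref{ThmLoj}, $F=f-f(x^*)$ satisfies $|F|\le1$ on $U$, and
\[
\theta=1-\epsilon/2\in(3/4,1).
\]

\subsection{Convergence without an angle condition}\label{SubConv}

Let $x$ be a point with $g=\nabla f(x)\ne0$, let $H=\nabla^2f(x)$, and let $B$ be a positive definite symmetric matrix. We put
\[
b=\minsp(B),\qquad w=B^{-1}g,\qquad \lambda=\ip{g}{w}^{1/2},\qquad \sigma=\frac{\lambda^2}{\|w\|}.
\]
Thus $\lambda$ is the Newton decrement associated with $B$, and $\sigma$ is the slope of $f$ in the direction of $w$. Since $\lambda^2=\ip{w}{Bw}\ge b\|w\|^2$, we have
\begin{equation}\label{EqSigma}
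\sigma\ge\lambda\sqrt b.
\end{equation}
We add the index $n$ to these quantities when $x=x_n$. We will use two conditions on the matrices:
\begin{align}
\|g\|&\lesssim b\quad\text{and}\quad B\lesssim|H|+b\,\Id,\tag{A}\\
\|g\|&\lesssim b\quad\text{and}\quad H\lesssim B\lesssim\Id.\tag{B}
\end{align}

For BNQN with $\tau\le1$, both hold on every compact set. Indeed, there $B=|H+\delta_j\mu\Id|$ with $\mu=\|g\|^\tau$. We have $b\ge\kappa\mu\gtrsim\|g\|$. Comparing eigenvalues gives $B\le|H|+|\delta_j|\mu\Id$ and $H\le B+|\delta_j|\mu\Id\le(1+|\delta_j|/\kappa)B$.

The next lemma says that the slope $\sigma$ satisfies a \L ojasiewicz inequality, even though it need not be comparable to $\|g\|$.

\begin{lemma}\label{LemSlope}
For $x\in U$ with $F(x)>0$, and for matrices satisfying (A), we have $\sigma\gtrsim F(x)^\theta$.
\end{lemma}

\begin{proof}
Let $v$ be given by Theorem \ref{ThmLoj}. Note that $g\ne0$, since $\ip gv=F(x)$. As $\||H|v\|=\|Hv\|\le\|g\|$ and $\|v\|\le F(x)^\epsilon\le1$, condition (A) gives
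\begin{equation}\label{EqvBv}
\ip{v}{Bv}\lesssim\|v\|\,\|g\|+b\|v\|^2\lesssim b\,F(x)^\epsilon.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{EqCS}
F(x)^2=\ip gv^2\le\ip{g}{B^{-1}g}\ip{v}{Bv}=\lambda^2\ip{v}{Bv}.
\end{equation}
Hence $\lambda^2b\gtrsim F(x)^{2-\epsilon}$, and we conclude by (\ref{EqSigma}).
\end{proof}

The following is the classical argument of \L ojasiewicz, in the discrete form used in \cite{AMA}. We write $\Delta_n=f(x_n)-f(x_{n+1})$ and $F_n=F(x_n)$.

\begin{lemma}\label{LemLength}
Let $x^*$ be a cluster point of $\{x_n\}$. Assume that $\Delta_n\ge0$ for all $n$, with equality only if $x_{n+1}=x_n$. Assume that for some $\vartheta\in(0,1)$ and some ball $V$ centred at $x^*$, we have $\|x_{n+1}-x_n\|\lesssim\Delta_nF_n^{-\vartheta}$ whenever $x_n\in V$ and $F_n>0$. Then $\sum_n\|x_{n+1}-x_n\|<\infty$ and $x_n\to x^*$.
\end{lemma}

\begin{proof}
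The sequence $F_n$ decreases to $0$. If some $F_n$ vanishes, then $\{x_n\}$ is eventually constant. Otherwise, by concavity of $t^{1-\vartheta}$, there is $C$ such that
\[
\|x_{n+1}-x_n\|\le C(F_n^{1-\vartheta}-F_{n+1}^{1-\vartheta})\quad\text{whenever }x_n\in V.
\]
Choose $N$ such that $\|x_N-x^*\|+CF_N^{1-\vartheta}$ is less than the radius of $V$. By induction and telescoping, $x_n\in V$ for all $n\ge N$, and $\sum_{n\ge N}\|x_{n+1}-x_n\|\le CF_N^{1-\vartheta}$.
\end{proof}

We call $\{x_n\}$ an {\bf Armijo sequence} with matrices $B_n$ and constant $c_0>0$ if $x_{n+1}=x_n$ when $g_n=0$, and otherwise
\begin{equation}\label{EqArmijo}
x_{n+1}=x_n-\gamma_nw_n,\qquad \Delta_n\ge c_0|\gamma_n|\lambda_n^2=c_0\,\sigma_n\|x_{n+1}-x_n\|,
\end{equation}
for some $\gamma_n\in\R$. No rule for choosing $\gamma_n$ is prescribed.

\begin{theorem}\label{ThmGeneral}
Let $f:\R^m\to\R$ be real analytic. Let $\{x_n\}$ be an Armijo sequence whose matrices satisfy (A) on every compact set. Then either $\|x_n\|\to\infty$, or $\sum_n\|x_{n+1}-x_n\|<\infty$.
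\end{theorem}

\begin{proof}
If $\|x_n\|\not\to\infty$, there is a cluster point $x^*$. By Lemma \ref{LemSlope} and (\ref{EqArmijo}), Lemma \ref{LemLength} applies with $V=U$ and $\vartheta=\theta$.
\end{proof}

\begin{remark}\label{RemExamples}
1) Let $\mu\gtrsim\|g\|$. Then (A) holds for $B=|H|+\mu\Id$, for the matrix $B=(H^2+\mu^2\Id)^{1/2}$ of \cite{SB}, and for the matrix
\[
B=H+\big(c\max\{0,-\lambda_{\min}(H)\}+\mu\big)\Id,\qquad c>1,
\]
of \cite{UY}. For convex $f$, the last one is the matrix $H+\mu\Id$ of \cite{LFQY,Polyak}. Condition (A) also holds for $B=\Id$.

2) The proofs of Theorems \ref{ThmLoj} and \ref{ThmGeneral} only use that $f$ is $C^2$ and definable on closed balls. In particular, they apply to $C^2$ semialgebraic functions.

3) For a given $f$, there is some room above $\tau=1$. Suppose that $\tau=1+\alpha$ with $0<\alpha<\epsilon$. Since $\|g\|\ge F(x)$ on $U$, we have $\|g\|\lesssim bF(x)^{-\alpha}$ where $F>0$. So (\ref{EqvBv}) holds with $\epsilon-\alpha$ in place of $\epsilon$, and a BNQN sequence which has $x^*$ as a cluster point converges to it.
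\end{remark}

\subsection{The line search, rates of convergence and saddle points}\label{SubRates}

The reason for the two-sided search is the following. If a cubic term blocks the step in one direction, then the same term lowers $f$ in the opposite direction.

\begin{lemma}\label{LemStep}
Let $x$ be a non-critical point in a fixed compact set, and let $B$ satisfy (B). Let $x^+$ be obtained from $x$ and $w=B^{-1}g$ by Step (3) of Algorithm 1. Then
\[
f(x)-f(x^+)\gtrsim\min\{\lambda^2,\sigma^{3/2}\}.
\]
With the two-sided search, $f(x)-f(x^+)\gtrsim\min\{\lambda^2,\sigma^{4/3}\}$.
\end{lemma}

\begin{proof}
Let $e=w/\|w\|$. The trial points are $x\mp r_ie$, where $r_i=3^{-i}\bar\gamma\min\{1,\|w\|\}\le1$. A trial point at distance $r$ passes the test (\ref{EqTest}) exactly when it lowers $f$ by at least $\sigma r/3$. Since $\|w\|\le\|g\|/b\lesssim1$, we have $r_0\gtrsim\|w\|$.

By (B), $\ip{e}{He}\lesssim\ip{e}{Be}=\sigma/\|w\|$. Put $T=\frac16D^3f(x)[e,e,e]$, which is bounded. Taylor's formula gives, for $0\le r\le1$,
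\[
f(x\mp re)-f(x)\le\mp\,\sigma r\Big(1+\frac{Tr^2}{\sigma}\Big)+C\Big(\frac{\sigma r^2}{\|w\|}+r^4\Big).
\]
The last term is at most $\sigma r/6$ when $r\le r_*:=c\min\{\|w\|,\sigma^{1/3}\}$, where $c>0$ is a small constant. For such $r$, the point $x-re$ passes the test if $Tr^2/\sigma\ge-1/2$, and the point $x+re$ passes it if $Tr^2/\sigma\le-3/2$.

The first of these conditions holds when $r$ is less than a small multiple of $\sigma^{1/2}$. Also $\sigma^{1/2}\lesssim\sigma^{1/3}$, because $\sigma\le\|g\|$ is bounded. So the one-sided search accepts a length $r\gtrsim\min\{\|w\|,\sigma^{1/2}\}$.

In the two-sided search, a length $r\le r_*$ can be rejected only if $Tr^2/\sigma\in(-3/2,-1/2)$. This cannot hold for both $r$ and $r/3$. So the accepted length satisfies $r\ge\min\{r_0,r_*\}/9\gtrsim\min\{\|w\|,\sigma^{1/3}\}$.

In both cases the decrease is at least $\sigma r/3$, and $\sigma\|w\|=\lambda^2$.
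\end{proof}

\begin{proof}[Proof of parts 1) and 3) of Theorem \ref{ThmMain}]
1) By Theorem \ref{ThmGeneral}, we only need to show that a limit $x_\infty$ is a critical point. If it is not, then (B) gives $\lambda_n\gtrsim1$ and $\sigma_n\gtrsim1$ for large $n$. Then $\Delta_n\gtrsim1$ by Lemma \ref{LemStep}, which contradicts $f(x_n)\to f(x_\infty)$.

3) Let $\tau=1$, and let $x\in U$ with $F(x)>0$. Now $B\le|H|+|\delta_j|\,\|g\|\Id$, so the vector $v$ of Theorem \ref{ThmLoj} satisfies $\ip{v}{Bv}\lesssim\|g\|F(x)^\epsilon$. Since $B\lesssim\Id$, we also have $\|g\|\lesssim\lambda$. Hence (\ref{EqCS}) gives $F(x)^2\lesssim\lambda^3F(x)^\epsilon$, that is,
\[
\lambda^2\gtrsim F(x)^{4\theta/3}.
\]
Together with Lemmas \ref{LemSlope} and \ref{LemStep}, this yields
\begin{equation}\label{EqDecrease}
f(x)-f(x^+)\gtrsim F(x)^{s},\qquad s=\begin{cases}3\theta/2&\text{for BNQN,}\\4\theta/3&\text{for two-sided BNQN.}\end{cases}
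\end{equation}

We apply this with $x^*=x_\infty$. We can assume that $F_n>0$ for all $n$. Since $s>1$, convexity of $t^{1-s}$ gives, for large $n$,
\[
F_{n+1}^{1-s}-F_n^{1-s}\ge(s-1)F_n^{-s}\Delta_n\gtrsim1.
\]
Thus $F_n=O(n^{-1/(s-1)})$. The exponent is $2/(3\theta-2)>2$ in the first case and $3/(4\theta-3)>3$ in the second.

Finally, let $\nabla^2f(x_\infty)$ be positive definite and $\bar\gamma=1$. For large $n$, the matrix $A_n=H_n+O(\|x_n-x_\infty\|)$ is positive definite, so $w_n=x_n-x_\infty+O(\|x_n-x_\infty\|^2)$. Also $f(x_n)-f(x_n-w_n)=(\frac12+o(1))\lambda_n^2$. Hence $\gamma_n=1$ for large $n$, and the convergence is quadratic.
\end{proof}

{\bf The negative curvature step.} The use of such steps is classical, see \cite{Goldfarb,GLRT}. Let $x_n^+$ be the point obtained from $x_n$ by one step of two-sided BNQN. Let $\nu_n=\max\{0,-\lambda_{\min}(H_n)\}$. If $\nu_n=0$, put $x_{n+1}=x_n^+$. Otherwise, let $e_n$ be a unit eigenvector of $H_n$ for the eigenvalue $-\nu_n$, with $\ip{g_n}{e_n}\le0$. Let $t_n$ be the first of the numbers $t=3^{-i}\nu_n$, $i=0,1,\dots$, for which
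\[
f(x_n+te_n)\le f(x_n)-\nu_nt^2/4.
\]
Then $x_{n+1}$ is whichever of $x_n^+$ and $x_n+t_ne_n$ has the smaller function value, with ties broken arbitrarily.

\begin{proof}[Proof of Corollary \ref{CorMain}]
On compact sets, $f(x_n+te_n)\le f(x_n)-\nu_nt^2/2+Ct^3$ for $0\le t\le\nu_n$. So $\nu_n\lesssim t_n\le\nu_n$ when $\nu_n>0$, and hence
\begin{equation}\label{EqCurv}
\Delta_n\ge t_n^3/4\gtrsim\nu_n^3.
\end{equation}
Let $x^*$ be a cluster point, and let $x_n\in U$ with $F_n>0$. By (\ref{EqDecrease}),
\begin{equation}\label{EqDecrease2}
\Delta_n\ge f(x_n)-f(x_n^+)\gtrsim F_n^{4\theta/3}\ge F_n^{3\theta/2}.
\end{equation}
If $x_{n+1}=x_n^+$, then $\|x_{n+1}-x_n\|\lesssim\Delta_nF_n^{-\theta}$ by Lemma \ref{LemSlope}. Otherwise
\[
\|x_{n+1}-x_n\|=t_n\lesssim\Delta_n\cdot\Delta_n^{-2/3}\lesssim\Delta_nF_n^{-\theta}.
\]
By Lemma \ref{LemLength}, $x_n\to x^*$. Since $\Delta_n\to0$, the point $x^*$ is critical as in part 1) above, and $\nabla^2f(x^*)\ge0$ by (\ref{EqCurv}). The rate follows from (\ref{EqDecrease2}) as in part 3). If $\nabla^2f(x^*)$ is invertible, then it is positive definite. In that case $\nu_n=0$ for large $n$, and part 3) applies.
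\end{proof}

\subsection{Sharpness of the threshold and of the rate}

We first construct the example for $\tau>1$. For a function $y^ph(x)$, Newton's step multiplies $y$ by a factor less than $1$, and moves $x$ by an amount which does not depend on $y$. The decrease of $y^p$ alone can satisfy Armijo's condition, so that $x$ is free to cycle. The regularisation has size $y^{(p-1)\tau}$, and this is negligible against the small eigenvalue $y^p$ of the Hessian when $(p-1)\tau>p$.

\begin{proof}[Proof of part 2) of Theorem \ref{ThmMain}]
{\bf Step 1: The polynomial.} Choose an even integer $p\ge4$ with $2\beta:=(p-1)\tau-p>0$. Choose an integer $N$ with $\beta(2N-2)\ge p+2\beta$, and put $a=\bar\gamma/4$. For a function $h(x)$, put $E=(p-1)hh''-p(h')^2$ and
\[
M=\begin{pmatrix}h''&ph'\\ ph'&p(p-1)h\end{pmatrix},\qquad \xi=-\frac{hh'}{E},\qquad \omega=\frac{1}{p-1}\Big(1+\frac{(h')^2}{E}\Big).
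\]
Direct calculation gives $\det M=pE$, and $M(\xi,\omega)^T=(h',ph)^T$ where $E\ne0$. Let $S(x)=x-\bar\gamma\,\xi(x)$.

We prescribe $h(a)=1$, $h'(a)=-1$ and $h''(a)=(p+2)/(p-1)$. Then $E(a)=2$, the matrix $M(a)$ is positive definite, and
\[
\xi(a)=\frac12,\qquad\omega(a)=\frac{3}{2(p-1)}\le\frac12,\qquad S(a)=-a.
\]
The number $\xi'(a)$ is an affine function of $h'''(a)$ with slope $-(p-1)/4$. So we can prescribe $h'''(a)$ in such a way that $S'(a)=0$.

Since $a\ne0$, there is a polynomial $P$ of degree at most $3$ such that $P(x^2)$ has these four prescribed values. For $L$ large, the even polynomial $h(x)=P(x^2)+L(x^2-a^2)^4$ has them too, and is positive on $\R$. Define
\[
f(x,y)=y^ph(x)+(x^2-a^2)^{2N}.
\]
This polynomial has compact sublevels, and its critical points are $(0,0)$ and $(\pm a,0)$.

{\bf Step 2: One iteration.} For $\rho>0$, let
\[
\Omega_\pm=\{(x,y):\ 0<y<\rho,\ |x\mp a|<y^\beta\}.
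\]
All the estimates below are uniform on $\Omega_+$ as $y\to0$. The term $(x^2-a^2)^{2N}$ and its first two derivatives are $O(y^{p+2\beta})$. Also $\|\nabla f\|=O(y^{p-1})$, so $\|\nabla f\|^\tau=O(y^{p+2\beta})$. Let $D=\operatorname{diag}(1,y)$. Whichever index $j$ is selected, the matrix $A=\nabla^2f+\delta_j\|\nabla f\|^\tau\Id$ satisfies
\[
y^{-p}DAD=M(x)+O(y^{2\beta}),\qquad y^{-p}D\nabla f=(h'(x),ph(x))^T+O(y^{2\beta}).
\]
Hence $A$ is positive definite for small $y$, and
\[
w=A^{-1}\nabla f=D\big[(\xi(x),\omega(x))^T+O(y^{2\beta})\big].
\]
In particular $\|w\|\to1/2$, so the first trial point is $(x^+,y^+)=(x,y)-\bar\gamma w$. Since $S(a)=-a$ and $S'(a)=0$,
\[
x^++a=O(y^{2\beta}),\qquad y^+/y\to q:=1-\bar\gamma\,\omega(a)\in[1/2,1).
\]
If $\rho$ is small, it follows that $(x^+,y^+)\in\Omega_-$ and $y^+\le\frac{1+q}2y$.

{\bf Step 3: Armijo's condition.} Put $t=\bar\gamma p\,\omega(a)\in(0,2]$. As $y\to0$,
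\[
y^{-p}\big(f(x,y)-f(x^+,y^+)\big)\to1-q^p,\qquad y^{-p}\bar\gamma\ip{\nabla f}{w}\to t-\bar\gamma/2.
\]
We have $1-q^p\ge1-e^{-t}>t/3$. So, if $\rho$ is small, the first trial point is accepted.

Thus one iteration maps $\Omega_+$ into $\Omega_-$. Since $f$ is even in $x$, it also maps $\Omega_-$ into $\Omega_+$. The coordinate $y$ decreases geometrically. So for every initial point in $\Omega_+$, the even iterates converge to $(a,0)$ and the odd iterates converge to $(-a,0)$.
\end{proof}

We now turn to the lower bound. It holds for all Armijo sequences satisfying (B) with bounded step sizes. This includes gradient descent and, for locally bounded $\mu$, the methods in part 1) of Remark \ref{RemExamples}. The obstruction is that a straight step of length $s$ along a curved valley leaves the bottom of the valley by about $s^2$.

\begin{theorem}\label{ThmLower}
Let $f(x,y)=(y-x^2)^2+x^{2k}$, with $k\ge3$. Fix $c_0>0$ and the constants in (B). There is a non-empty open set with the following property. If an Armijo sequence $z_n=(x_n,y_n)$ starts in this set, has $|\gamma_n|\le1$, and satisfies (B) on the unit disc, then $f(z_n)\ge c\,n^{-3k/(k-2)}$ for some $c>0$ and all $n\ge1$.
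\end{theorem}

\begin{proof}
Let $u=y-x^2$ and $e_1=(1,0)^T$. For a small $\rho>0$, let
\[
\mathcal R=\{(x,y):\ x>0,\ f(x,y)\le\min\{3x^{2k},\rho\}\}.
\]
This set has non-empty interior and lies in the unit disc. On it, $x\le\rho^{1/(2k)}$ and $g\ne0$. Consider one step $z^+=z-\gamma w$ from $z\in\mathcal R$. Put $s=x^+-x$, $u^+=u(z^+)$ and $\Delta=f(z)-f(z^+)$.

{\bf Step 1: The cost of a step.} We have
\begin{align*}
g&=2u\nabla u+2kx^{2k-1}e_1,\\
H&=2\nabla u\nabla u^T+\big(2k(2k-1)x^{2k-2}-4u\big)e_1e_1^T.
\end{align*}
The second component of $g$ is $2u$, so $2|u|\le\|g\|\lesssim\lambda$. By (B),
\[
2\nabla u\nabla u^T\le H+2\|g\|\Id\lesssim B,
\]
and hence $|\ip{\nabla u}{w}|\lesssim\lambda$. Put $\ell=-\gamma\ip{\nabla u}{w}$. Then
\[
u^+=u+\ell-s^2,\qquad 2|u\ell|+\ell^2\lesssim|\gamma|\lambda^2\lesssim\Delta.
\]
The function $\psi(t)=t|t|$ satisfies $\psi(t)-\psi(t-d)\ge d^2/2$ for $d\ge0$, and $\psi(u+\ell)\le\psi(u)+2|u\ell|+\ell^2$. Therefore
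\begin{equation}\label{EqCost}
s^4/2\le\psi(u+\ell)-\psi(u^+)\le\psi(u)-\psi(u^+)+C\Delta.
\end{equation}

{\bf Step 2: The set $\mathcal R$ is invariant.} Since $|\psi(u)|\le f$, inequality (\ref{EqCost}) gives $s^4\lesssim f(z)\le3x^{2k}$. As $k\ge3$, we get $x^+/x=1+O(x^{1/2})$. For small $\rho$, this implies $x^+\ge3x/4$ and $3(x^+)^{2k}\ge2x^{2k}$. In particular, $z^+\in\mathcal R$ if $f(z)\le2x^{2k}$.

Suppose that $f(z)>2x^{2k}$. Then $x^k\le|u|\le2x^k$ and $u^2\ge f(z)/2$. So $b\gtrsim x^k$ and $\|w\|\le\lambda/\sqrt b\lesssim\lambda x^{-k/2}$. From the formula for $g$,
\[
\lambda^2=\ip gw\lesssim|u|\lambda+x^{2k-1}\|w\|\lesssim x^k\lambda.
\]
Hence $\|w\|\lesssim x^{k/2}\le x^{3/2}$, and $(x^+/x)^{2k}\ge1-C|\gamma|x^{1/2}$. On the other hand, $\Delta\gtrsim|\gamma|u^2$ gives $f(z^+)/f(z)\le1-c|\gamma|$. For small $\rho$, the ratio $f/x^{2k}$ therefore does not increase, and again $z^+\in\mathcal R$.

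{\bf Step 3: Counting the steps.} Let $z_0\in\mathcal R$. Summing (\ref{EqCost}) gives, for all $N<n$,
\[
\sum_{i=N}^{n-1}(x_{i+1}-x_i)^4\lesssim f(z_N)\le3x_N^{2k}.
\]
If $x_n\ge x_0/2$, then $f(z_n)\ge(x_0/2)^{2k}$ and we are done. Otherwise, let $N<n$ be the last index with $x_N\ge2x_n$. Then $x_N\le\frac43x_{N+1}\le3x_n$. By H\"older's inequality,
\[
x_n^4\le(x_N-x_n)^4\le n^3\sum_{i=N}^{n-1}(x_{i+1}-x_i)^4\lesssim n^3x_n^{2k}.
\]
So $x_n^{2k-4}\gtrsim n^{-3}$, and $f(z_n)\ge x_n^{2k}\gtrsim n^{-3k/(k-2)}$.
\end{proof}

\begin{proof}[Proof of part 4) of Theorem \ref{ThmMain}]
The function has compact sublevels and its only critical point is the origin. So the iterates converge to the origin by part 1). The lower bound is given by Theorem \ref{ThmLower}.
\end{proof}

\subsection{Solving systems of real analytic equations}

Let $G:\R^m\to\R^N$ be real analytic, with Jacobian $J$, and let $f=\frac12\|G\|^2$. Systems of holomorphic equations are included, by separating real and imaginary parts. Theorem \ref{ThmMain} applies to $f$, but uses the second derivatives of $G$. The Levenberg--Marquardt method avoids them by taking
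\[
g=J^TG,\qquad B=J^TJ+\|G\|^d\,\Id,\qquad w=B^{-1}g,
\]
where $d>0$ is fixed. We combine it with the line search in Step (3) of Algorithm 1, with $\bar\gamma=1$.

\begin{theorem}\label{ThmLM}
1) Let $0<d\le2$. For every real analytic $G$ and every initial point, either $\|x_n\|\to\infty$, or $\sum_n\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges to a critical point of $f$.

2) Let $d>2$. There is a polynomial map $G:\R^2\to\R^2$ such that, for all initial points in a non-empty open set, the sequence is bounded and has two distinct cluster points.
\end{theorem}

The counterpart of Theorem \ref{ThmLoj} is that, near a zero, the linearised equation always has a short approximate solution.

\begin{lemma}\label{LemSystem}
Suppose that $G(x^*)=0$. There is $\epsilon'\in(0,1)$ such that for every $x$ near $x^*$ there is $v\in\R^m$ with
\[
\|v\|\le\|G(x)\|^{\epsilon'},\qquad\|J(x)v-G(x)\|\le\|G(x)\|^{1+\epsilon'}.
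\]
\end{lemma}

\begin{proof}
Where $G=0$ we take $v=0$. Let $K$ be a closed ball centred at $x^*$. We can assume that $G\not\equiv0$ on $K$. Where $G\ne0$, put
\[
\varphi(x)=\min_v\Big(\|v\|^2+\frac{\|J(x)v-G(x)\|^2}{\|G(x)\|^2}\Big)\in(0,1].
\]
For small $r>0$, let $\Phi(r)$ be the supremum of $\varphi$ on $\{x\in K:\|G(x)\|=r\}$. Choose a definable curve $x(r)\in K$ with $\|G(x(r))\|=r$ and $\varphi(x(r))\ge\Phi(r)/2$, and put $v(r)=rx'(r)$.

The Puiseux expansion of $G(x(r))$ begins with a term of order exactly $1$, and this term is unchanged by $r\frac{d}{dr}$. Hence, for some $e>0$, we have $v(r)=O(r^e)$ and
\[
J(x(r))v(r)-G(x(r))=\Big(r\frac{d}{dr}-1\Big)G(x(r))=O(r^{1+e}).
\]
So $\Phi(r)=O(r^{2e})$, and any $0<\epsilon'<\min\{e,1\}$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLM}]
1) Let $x^*$ be a cluster point.

{\bf Case 1:} $G(x^*)\ne0$. Near $x^*$, the eigenvalues of $B$ lie between two positive constants, so (A) and (B) hold there. By Lemmas \ref{LemSlope} and \ref{LemLength}, the sequence has finite length and converges to $x^*$. By Lemma \ref{LemStep}, $x^*$ is a critical point.

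{\bf Case 2:} $G(x^*)=0$. Then $x^*$ is a critical point. Let $x$ be a non-critical point near $x^*$, so that $r=\|G(x)\|\in(0,1)$ and $t=r^{\epsilon'}\le1/4$. For $\mu>0$, put
\[
L(\mu)=\ip{g}{(J^TJ+\mu\Id)^{-1}g},\qquad Q(\mu)=\min_v\big(\|Jv-G\|^2+\mu\|v\|^2\big).
\]
The minimum is attained at $(J^TJ+\mu\Id)^{-1}g$, and $L(\mu)=r^2-Q(\mu)$. By Lemma \ref{LemSystem}, $Q(\mu)\le(r^2+\mu)t^2$. Hence
\[
L(\mu)\ge r^2/2\quad\text{for }\mu\le\mu_*:=r^2/t.
\]

Now take $\mu=r^d\ge r^2$, so that $\lambda^2=L(\mu)$. If $\mu\le\mu_*$, then $\|w\|^2\le Q(\mu)/\mu\le2t^2$, and so $\sigma\gtrsim r^2/t$. If $\mu>\mu_*$, we use that $\mu L(\mu)$ is non-decreasing in $\mu$, as one sees by diagonalising $J^TJ$. By (\ref{EqSigma}),
\[
\sigma^2\ge\mu L(\mu)\ge\mu_*L(\mu_*)\ge r^4/(2t).
\]
In both cases $\sigma\gtrsim r^2/\sqrt t\gtrsim f(x)^{1-\epsilon'/4}$. We conclude by (\ref{EqArmijo}) and Lemma \ref{LemLength}.

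2) Choose an integer $p\ge2$ with $pd\ge2p+4$, and let $a=1/4$. Let $h$ be an even polynomial with $h(a)=1$, $h'(a)=-2/p$ and $h''(a)=(p+1)h'(a)^2$. Then $S(x)=x+h(x)/(ph'(x))$ satisfies $S(a)=-a$ and $S'(a)=0$. Define
\[
G(x,y)=\big(y^p,\ y^{p+1}h(x)\big),\qquad\Omega_\pm=\{(x,y):\ |x\mp a|<y<\rho\}.
\]
On $\Omega_+$, with $\rho$ small, $J$ is invertible, $\|J^{-1}\|=O(y^{-p-1})$, and
\[
J^{-1}G=\big(-h/(ph'),\ y/p\big)^T.
\]
With $\mu=\|G\|^d=O(y^{2p+4})$, we get
\[
w-J^{-1}G=-\mu(J^TJ+\mu\Id)^{-1}J^{-1}G=O(\mu\|J^{-1}\|^2)=O(y^2).
\]
So $\|w\|\to1/2$ as $y\to0$, and the first trial point is
\[
x^+=S(x)+O(y^2)=-a+O(y^2),\qquad y^+=(1-1/p)y+O(y^2).
\]
It lies in $\Omega_-$ if $\rho$ is small. Moreover $f(x^+,y^+)/f(x,y)\to(1-1/p)^{2p}<1/3$, while $\lambda^2\le\|G\|^2=2f(x,y)$. So this point is accepted. By symmetry, a sequence starting in $\Omega_+$ alternates between $\Omega_+$ and $\Omega_-$, and its cluster points are $(\pm a,0)$.
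\end{proof}

\section{Conclusions and Future work}

For real analytic functions, a regularisation of size $\|\nabla f\|$ gives Newton-type methods with line search the same convergence guarantee as Backtracking gradient descent. For BNQN, no higher power of $\|\nabla f\|$ does so. This favours $\tau=1$ over the exponents $1+\alpha$ of \cite{NQN}, especially as $\tau=1$ keeps the quadratic rate at non-degenerate minima.

{\bf Open questions:} For BNQN with the usual one-sided search and $\tau=1$, Theorem \ref{ThmMain} places the best exponent valid for all analytic functions between $2$ and $3$. We have not determined it. The loss in our proof comes only from steps which are blocked by the cubic term in Lemma \ref{LemStep}, and one can ask whether the exponent is $3$ for almost every initial point.

In the examples for $\tau>1$, the steps do not tend to zero. We do not know whether the bounded trajectories of the corresponding continuous flow always converge.

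Finally, the proof of Theorem \ref{ThmLoj} uses Puiseux expansions. It would be interesting to know whether convergence at $\tau=1$ holds for $C^2$ functions definable in an arbitrary o-minimal structure, and whether Theorem \ref{ThmLoj} has an infinite dimensional version in the setting of the \L ojasiewicz--Simon inequality.

\end{document}
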